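# Agnostic Proper Learning of Sparse and Structured Halfspaces under Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known algorithms that find a near-optimal halfspace under Gaussian marginals return an unrestricted real weight vector, even when the best halfspace is sparse, is monotone, or has weights $\pm1$. We characterize the sets of weight vectors in which the learner can be required to stay. Proper agnostic learning takes polynomial time at every fixed accuracy if and only if any fixed number of linear equations can be approximately solved over the set in polynomial time.

Our reduction gives error $(1+\gamma)\mathrm{OPT}+\epsilon$ in time $(d/\epsilon)^{O(1/\gamma^2)}$ for sparse weights, small integer weights and polyhedral constraints, with arbitrary thresholds. For $s$-sparse halfspaces it uses $(s/\epsilon)^{O(1/\gamma^2)}\log d$ samples. The main ingredient is an algorithm that finds $O(1/\gamma^2)$ linear functions of the weight vector which, with the threshold, determine the error of *every* halfspace up to a factor $1\pm\gamma$ and an additive $\epsilon$.

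## 1 Introduction

### 1.1 Background and Motivation

Under the standard Gaussian distribution, polynomial regression competes with the best halfspace up to excess error $\epsilon$ in time $d^{O(1/\epsilon^2)}$, whatever the labels are [KKMS08, DKN10]. Its hypothesis is the sign of a polynomial. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [DKKTZ21] showed how to return a halfspace instead, which is cheaper to store, faster to evaluate and easier to interpret.

The same reasons favor much smaller classes. A classifier may be allowed to read only $s$ features. A scoring system needs small integer weights [UR16]. The signs or the order of the weights may be prescribed.

**Definition 1.1 (Structured Halfspaces).** A *cone* is a nonempty set $K\subseteq\mathbb R^d$ closed under multiplication by nonnegative scalars. It need not be convex. Let
$$\mathcal C_K=\{\operatorname{sign}(w\cdot x+t): w\in K,\ t\in\mathbb R\}.$$
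Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{\pm1\}$ with $x$-marginal $\mathcal N(0,I)$. Write $\operatorname{err}(h)=\Pr_{\mathcal D}[h(x)\ne y]$ and $\mathrm{OPT}_K=\inf_{f\in\mathcal C_K}\operatorname{err}(f)$. A *proper agnostic learner for $\mathcal C_K$* receives samples from $\mathcal D$ and outputs $h\in\mathcal C_K$ such that $\operatorname{err}(h)\le\mathrm{OPT}_K+\epsilon$ with probability $9/10$.

We identify any set of weight vectors with the cone it generates. The success probability can be amplified by repetition and validation.

The algorithm of [DKKTZ21] searches a low-dimensional subspace of influential directions. That subspace may contain no nonzero vector of $K$. Replacing its output by the closest member of $\mathcal C_K$ only guarantees error about $3\,\mathrm{OPT}_K$. For sparse halfspaces one can enumerate the supports, but there are $\binom ds$ of them. Without distributional assumptions, learning with weights in $\{0,1\}$ is NP-hard even when there is no noise [PV88]. This leads to our question:

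> *For which sets of weight vectors is there an efficient proper agnostic learner under Gaussian marginals?*

### 1.2 Our Contributions

We begin with concrete classes. For these we obtain a polynomial-time approximation scheme (PTAS). Throughout, $d\geq2$ and $0<\epsilon\le\gamma\le1/2$.

**Theorem 1.2 (Proper PTAS for Structured Halfspaces).** *For each set $K$ below, there is an algorithm that runs in time $(d/\epsilon)^{O(1/\gamma^2)}$ and with probability $9/10$ outputs $h\in\mathcal C_K$ with $\operatorname{err}(h)\le(1+\gamma)\mathrm{OPT}_K+\epsilon$:*

- *(a) the $s$-sparse vectors, for any $1\le s\le d$;*
- *(b) the $s$-sparse vectors whose entries lie in prescribed sets of integers of magnitude $\operatorname{poly}(d)$, for example $\{\pm1\}^d$ or $\{0,1\}^d$;*
- *(c) the indicator vectors of the spanning trees, or of the perfect matchings, of a graph with $d$ edges;*
- *(d) any polyhedral cone given by rational inequalities of total size $\operatorname{poly}(d)$.*

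*In cases (a) and (b) the algorithm draws $(s/\epsilon)^{O(1/\gamma^2)}\log d$ samples.*

*Furthermore, let $K$ be any closed cone that is invariant under permuting coordinates. Given a routine that finds a nearest point of $\{w\in K:|w|\le1\}$, the class $\mathcal C_K$ has a proper agnostic learner running in time $d^{\operatorname{poly}(1/\epsilon)}$.*

Taking $\gamma=\epsilon$ gives excess error $2\epsilon$ in time $(d/\epsilon)^{O(1/\epsilon^2)}$. The exponent matches that of improper regression and of the Statistical Query lower bound for unrestricted halfspaces [DKPZ21].

Theorem 1.2 follows from a reduction to a problem that involves no labels and no distribution. We write $w_V$ for the orthogonal projection of $w$ onto a subspace $V$.

**Definition 1.3 (Solver).** For $0<\tau\le1/20$, an *$(m,\tau)$-solver* for $K$ takes a subspace $V$ of dimension at most $m$ and a vector $b\in V$. It returns some $w\in K$ with $|w|\le1$. If there is $w^*\in K$ with $|w^*|\le1$ and $|w^*_V-b|\le\tau^2$, then $|w_V-b|\le\tau$ must hold with probability at least $1/2$.

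**Theorem 1.4 (Learning Reduces to Linear Equations).** *Suppose $\|w\|_1\le\sqrt s\,|w|$ for all $w\in K$, where $1\le s\le d$. (This always holds with $s=d$.) There is an algorithm that with probability $9/10$ outputs $h\in\mathcal C_K$ with $\operatorname{err}(h)\le(1+\gamma)\mathrm{OPT}_K+\epsilon$. It draws $(s/\epsilon)^{O(1/\gamma^2)}\log d$ samples, runs in time $(d/\epsilon)^{O(1/\gamma^2)}$, and makes $(1/\epsilon)^{O(1/\gamma^2)}$ calls to an $(O(1/\gamma^2),\Theta(\epsilon^2))$-solver for $K$.*

The reduction can be reversed, which answers our question.

**Theorem 1.5 (Characterization).** *For a sequence of cones $K_d\subseteq\mathbb R^d$, the following are equivalent.*

1. *For every fixed $\epsilon$, the class $\mathcal C_{K_d}$ has a proper agnostic learner running in time $\operatorname{poly}(d)$.*
2. *For all fixed $m$ and $\tau$, the cone $K_d$ has an $(m,\tau)$-solver running in time $\operatorname{poly}(d)$.*

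Behind Theorem 1.4 is a statement about all halfspaces at once. For a halfspace $f$ with unit normal $w$, let $f_V=\mathbf E[f(x)\mid x_V]$, viewed as a randomized classifier. It depends on $w$ only through $w_V$.

**Theorem 1.6 (One Subspace for All Halfspaces).** *In time $(d/\epsilon)^{O(1/\gamma^2)}$ one can compute from samples a subspace $V$ of dimension $O(1/\gamma^2)$ such that, with probability $9/10$, every halfspace $f$ satisfies*
$$|\operatorname{err}(f)-\operatorname{err}(f_V)|\le\gamma\operatorname{err}(f)+\epsilon.$$
*For $d\ge1/\gamma^2$, there is a distribution $\mathcal D$ for which every such subspace has dimension $\Omega(1/\gamma^2)$.*

**Comparison with Prior Work.** For homogeneous sparse halfspaces, error $O(\mathrm{OPT})+\epsilon$ is known with $\operatorname{poly}(s,\log d,1/\epsilon)$ labeled examples [ABHZ16, Zha18]. We know of no earlier polynomial-time proper learner with error $\mathrm{OPT}_K+\epsilon$, even for fixed $\epsilon$, for general sparsity or for binary weights.

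Additive versions of Theorem 1.6 are known. The argument of [DKKTZ21] gives dimension $O(1/\epsilon^6)$, and Tikhonov and Vasilyan [TV26] obtain $O(1/\epsilon^{2.5})$. Theorem 1.6 achieves the optimal dimension and makes the error multiplicative.

For unrestricted weights, the first PTAS was improper [Dan15] and was made proper in [DKKTZ21]. Both compete with homogeneous halfspaces. A recent preprint [arX27, Theorem 5.3] gives a proper PTAS for general halfspaces in time $(d/\gamma)^{O(1/\gamma^2)}\operatorname{poly}(1/\epsilon)$. For $K=\mathbb R^d$ our bound agrees with it when $\epsilon\ge(\gamma/d)^{O(1)}$ and is weaker for smaller $\epsilon$. We do not know whether the exponent of $1/\epsilon$ in Theorem 1.2 can be made independent of $\gamma$.

### 1.3 Overview of Techniques

**From the subspace to a hypothesis.** We use $V$ to measure weight vectors, and we do not search for the hypothesis inside it. We guess the projection of the optimal normal onto $V$ and ask the solver for any member of $K$ with that projection. The answer may be far from the optimal normal. With a suitable threshold its error is nevertheless almost as small, because $V$ is valid for both halfspaces.

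**Bounding the dimension.** We fix a reference halfspace $f_0$ and enlarge $V$ whenever we find a smoothed halfspace that violates the desired bound. The violations give orthogonal functions that correlate with the mistakes of $f_0$, so Bessel's inequality allows only $O(1/\gamma^2)$ of them. This is an energy increment argument in the style of Frieze and Kannan [FK99]. The main work is to find a violation.

**Finding a violation.** Suppose a subspace $U$ fails for a halfspace, and let $\xi$ be the part of the normal outside $U$, normalized. We construct a matrix of bounded trace whose quadratic form is large at $\xi$. It is a conditional version of the influence matrix of [DKKTZ21].

Once we condition on $x_U$, the mistakes of $f_0$ all have the same sign. This lets us use sandwiching approximations [DGJSV10, DKN10] of degree $O(1/\gamma^2)$. Distant decision boundaries are detected by second moments, which [arX27] also uses for that purpose.

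A Gaussian step with this matrix as covariance approaches the unknown normal with constant probability, and $O(\log(1/\epsilon)/\gamma^2)$ good steps suffice. Random walks of this kind were used for Massart noise in [DKKTZ22].

**Solving the equations.** For discrete classes we round the equations and pack them into one exact-sum problem, following Papadimitriou and Yannakakis [PY00].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\Pi_U$ for the projection onto $U$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathcal N(0,I))$. The standard normal density and distribution function are $\varphi$ and $\Phi$. For a symmetric matrix $A$, the matrix $A_+$ is obtained by setting its negative eigenvalues to zero. The letters $c,C$ denote positive absolute constants. We count arithmetic operations, and treat eigendecompositions and convex programs as exact polynomial-time primitives.

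Let $H_j$ be the normalized Hermite polynomial of degree $j$. Let $\mathbf H_j(x)$ be the symmetric tensor with $\langle\mathbf H_j(x),\xi^{\otimes j}\rangle=H_j(\xi\cdot x)$ for unit $\xi$. We use the standard bounds
$$\mathbf E\langle\mathbf H_j,A\rangle^2\le|A|^2,\qquad \sum_j|\mathbf E[g\,\mathbf H_j]|^2\le\|g\|^2.$$

For $h:\mathbb R^d\to[-1,1]$, put $\operatorname{err}(h)=(1-\mathbf E[yh(x)])/2$ and $h_V=\mathbf E[h\mid x_V]$. For $|u|\le1$ define the *soft halfspace*
$$h_{u,t}(x)=\mathbf E_{z\sim\mathcal N(0,1)}\operatorname{sign}\big(u\cdot x+\sqrt{1-|u|^2}\,z+t\big).$$
It is a halfspace when $|u|=1$. We call $h_{w,t}$ *admissible* if $|w|=1$ and $\|w\|_1\le\sqrt s$.

**Fact 2.1.** *Soft halfspaces have the following properties.*

1. *$(h_{u,t})_V=h_{u_V,t}$.*
2. *For $0<\lambda\le1$, the function $h_{\lambda u,t}$ is an average of functions $h_{u,t'}$. The function $h_{0,t}$ is an average of the constants $\pm1$.*
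3. *$\mathbf E|h_{u,t}-h_{u',t'}|=O(|u-u'|^{1/2}+|t-t'|)$.*

*Proof.* The first two statements follow by adding independent Gaussians. In the second, take $t'=(t+\sqrt{1-\lambda^2}\,z')/\lambda$ with $z'\sim\mathcal N(0,1)$. For the third, lift $u$ to the unit vector $(u,\sqrt{1-|u|^2})$, and lift $u'$ likewise. The lifts are at distance $O(|u-u'|^{1/2})$. Two halfspaces with unit normals $w,w'$ and thresholds $t,t'$ disagree with probability $O(|w-w'|+|t-t'|)$ [DKKTZ21, Fact 3.5]. ∎

## 3 Proper PTAS for Structured Halfspaces

In this section we prove Theorems 1.4 and 1.6. By rescaling, we may assume that $\epsilon\le\gamma\le\gamma_0$ for a small absolute constant $\gamma_0$. It then suffices to prove the bounds with $O(\gamma)$ and $O(\epsilon)$ in place of $\gamma$ and $\epsilon$.

> **Algorithm 1: Proper PTAS for $\mathcal C_K$**
>
> 1. Set $f_0\equiv1$, $\tau=\epsilon^2$ and $r=\lceil\log_2(1/\epsilon)\rceil$.
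> 2. Repeat $r$ times:
>    - Compute $V$ from $f_0$ by Proposition 3.1.
>    - For each $b$ in a $\tau^2$-net of the unit ball of $V$, call the solver $r$ times on $(V,b)$.
>    - Let $\mathcal H$ contain the two constants and all $h_{w/|w|,t}$, where $w\ne0$ is an answer of the solver and $t\in\epsilon\mathbb Z\cap[-1/\epsilon,1/\epsilon]$.
>    - Replace $f_0$ by the member of $\mathcal H$ with least error on $O(\log(|\mathcal H|/\epsilon)/\epsilon^2)$ fresh samples.
> 3. Return $f_0$.

### 3.1 Analysis of Algorithm 1: Proof of Theorems 1.4 and 1.6

The analysis rests on the following proposition, proved in Section 3.2.

**Proposition 3.1.** *Given a halfspace or constant $f_0$, one can compute a subspace $V$ of dimension at most $1/\gamma^2$ using $(s/\epsilon)^{O(1/\gamma^2)}\log d$ samples and $(d/\epsilon)^{O(1/\gamma^2)}$ time. With probability $1-\epsilon$, every admissible $f$ satisfies*
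$$|\operatorname{err}(f)-\operatorname{err}(f_V)|\le20\gamma\,\big(\operatorname{err}(f)+\operatorname{err}(f_0)+3\epsilon\big).\tag{1}$$

*Proof of Theorem 1.4.* Consider one iteration. Every member of $\mathcal C_K$ is admissible or constant, so (1) holds throughout $\mathcal C_K$.

Choose $f^*\in\mathcal C_K$ with error at most $\mathrm{OPT}_K+\epsilon$. If $f^*$ is constant, it belongs to $\mathcal H$. Otherwise $f^*=h_{w^*,t^*}$ for a unit vector $w^*\in K$, and some net point is within $\tau^2$ of $w^*_V$. With probability $1-\epsilon$, one of the answers $w'$ for that point has $|w'_V-w^*_V|\le2\tau$. By Fact 2.1,
$$\operatorname{err}(h_{w'_V,t^*})\le\operatorname{err}(f^*_V)+O(\epsilon).$$
By the same fact, $h_{w'_V,t^*}$ is an average of functions $f_V$, where $f$ has normal $w'/|w'|$, or is constant if $w'=0$. One such $f$ therefore has $\operatorname{err}(f_V)\le\operatorname{err}(f_V^*)+O(\epsilon)$. Applying (1) to $f$ and to $f^*$ gives
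$$(1-20\gamma)\operatorname{err}(f)\le(1+20\gamma)\operatorname{err}(f^*)+40\gamma\operatorname{err}(f_0)+O(\epsilon).$$
Rounding the threshold and selecting empirically cost another $O(\epsilon)$. Except with probability $O(\epsilon)$, the new hypothesis thus has error at most
$$(1+C\gamma)\mathrm{OPT}_K+C\gamma\operatorname{err}(f_0)+C\epsilon.$$
Since $C\gamma\le1/2$, the error after $r$ iterations is $(1+O(\gamma))\mathrm{OPT}_K+O(\epsilon)$. The failure probability is $O(r\epsilon)\le1/20$. The net has $(1/\epsilon)^{O(1/\gamma^2)}$ points, which gives the stated costs. ∎

*Proof of Theorem 1.6.* Take $K=\mathbb R^d$ and $s=d$. A solver for this cone returns the point of the unit ball nearest to $b$. Algorithm 1 gives $f_0$ with $\operatorname{err}(f_0)\le2\operatorname{err}(f)+O(\epsilon)$ for every halfspace $f$. Now apply Proposition 3.1 to $f_0$. The lower bound on the dimension is proved in Appendix A.2. ∎

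### 3.2 Proof of Proposition 3.1

Let $w_0$ be the normal of $f_0$, with $w_0=0$ if $f_0$ is constant. The subspaces $V$ and $U$ below always contain $w_0$. By sampling, compute a number $p$ with
$$\operatorname{err}(f_0)+\epsilon\le p\le\operatorname{err}(f_0)+3\epsilon.$$
Let $q(x)=\Pr[y\ne f_0(x)\mid x]$. Then $\|q\|^2\le\mathbf Eq\le p$ and $\mathbf E[y\mid x]=f_0-2f_0q$. Since $f_0$ is a function of $x_U$,
$$\operatorname{err}(h)-\operatorname{err}(h_U)=\langle f_0q,\,h-h_U\rangle.\tag{2}$$
We measure the failure of $U$ on $h$ by
$$\Gamma_U(h)=\frac{|\operatorname{err}(h)-\operatorname{err}(h_U)|}{p+\|h-h_U\|^2}.$$
For Boolean $f$ we have $\|f-f_V\|^2\le\|f-f_0\|^2\le4(\operatorname{err}(f)+\operatorname{err}(f_0))$. Hence (1) follows once $\Gamma_V(f)\le4\gamma$.

For $V\subseteq U$, the functions $f-f_U$ and $f_U-f_V$ are orthogonal, so
$$\Gamma_V(f)\le\Gamma_U(f)+\Gamma_V(f_U).\tag{3}$$

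For a halfspace $f=h_{w,t}$, write $w-w_U=\beta\xi$ with $\beta\geq0$ and $|\xi|=1$. Set $R=10/\sqrt\gamma$ and $L=\ln(1/\epsilon)$. The next proposition, proved in Section 3.3, says that a failure of $U$ reveals information about $\xi$.

**Proposition 3.2.** *Let $\dim U\le1/\gamma^2$. Every halfspace with $\Gamma_U(f)>\gamma$ has $\beta\ge\epsilon^2/2$ and $|t|\le1/\epsilon$. Within the sample and time bounds of Proposition 3.1, one can compute a positive semidefinite matrix $M_U$ with range in $U^\perp$ and trace at most $2$. With probability $9/10$, every admissible $f$ with $\Gamma_U(f)>\gamma$ satisfies*
$$\xi^\top M_U\,\xi\ \ge\ \begin{cases}c\gamma^2&\text{if }\beta|t|\le R,\\ c\gamma\beta^2t^2/L&\text{if }\beta|t|>R.\end{cases}$$

We use these matrices to drive a random walk. Here $c_0$ is a small absolute constant.

> **Algorithm 2: Walk$(V)$**
>
> 1. Choose $\bar t$ uniformly among the powers of two in $[1,2/\epsilon]$. Set $v=0$ and $\rho=1$.
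> 2. Record $U=V+\operatorname{span}(v)$. If $\rho<\epsilon^3$, stop.
> 3. If $\rho\bar t\le R$, set $\kappa=c_0\gamma^2$. Otherwise set $\kappa=c_0\min\{\gamma^2,\gamma\rho^2\bar t^{\,2}/L\}$.
> 4. Compute $M_U$ from fresh samples, and draw $g\sim\mathcal N(0,M_U+\gamma^2\Pi_U)$.
> 5. If $g\neq0$, then with probability $1/2$ set $v\leftarrow v+\rho\sqrt\kappa\,g/|g|$.
> 6. Set $\rho\leftarrow\rho\sqrt{1-\kappa}$ and go to Step 2.

**Lemma 3.3.** *Let $\dim V\le1/\gamma^2-1$. The walk takes $O(L/\gamma^2)$ steps. For each admissible $f=h_{w,t}$ with $|t|\le1/\epsilon$, it records a subspace $U$ with $\Gamma_U(f)\le\gamma$ with probability at least $\epsilon^{O(1/\gamma^2)}$.*

*Proof.* The number of steps with $\rho\in(2^{-i-1},2^{-i}]$ is $O(1/\gamma^2)$, plus $O(4^iL/(\gamma\bar t^{\,2}))$ if $2^{-i}\bar t>R$. There are $O(L)$ values of $i$. The additional terms form a geometric series with sum $O(L/(\gamma R^2))=O(L)$. This bounds the number of steps.

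With probability $\Omega(1/L)$, the number $\bar t$ is the least power of two that is at least $\max\{1,|t|\}$. Condition on this event, and put $\Delta=w-v$. Initially $|\Delta|\le\rho$. We show that whenever $\Gamma_U(f)>\gamma$, a step preserves this inequality with probability at least $1/20$.

If $|\Delta|\le\rho/2$, it suffices that $v$ does not move. Otherwise let $M=M_U+\gamma^2\Pi_U$. The component of $\Delta$ in $U^\perp$ is $\beta\xi$, so $\beta\le\rho$ and
$$\Delta^\top M\Delta=\gamma^2|\Delta_U|^2+\beta^2\,\xi^\top M_U\xi.$$
There are three cases.

- If $|\Delta_U|\ge\rho/4$, this is at least $\gamma^2\rho^2/16$.
- If $\beta\ge\rho/4$ and $\beta|t|\le R$, it is $\Omega(\gamma^2\rho^2)$ by Proposition 3.2.
- If $\beta\ge\rho/4$ and $\beta|t|>R$, then $\rho\bar t>R$ and $|t|\ge\bar t/2$. Proposition 3.2 gives $\Omega(\gamma\rho^4\bar t^{\,2}/L)$.

For small $c_0$, each case gives $\Delta^\top M\Delta\ge100\kappa\rho^2$. Thus $g\cdot\Delta\ge10\sqrt\kappa\rho$ with probability at least $0.15$. Since $\operatorname{tr}M\le3$, we have $|g|\le10$ with probability at least $0.97$. If both events occur and $v$ moves, the new squared distance is at most
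$$\rho^2-2\kappa\rho^2+\kappa\rho^2=(1-\kappa)\rho^2.$$
The total probability is at least $0.9\cdot0.12\cdot0.5\ge1/20$.

So with probability $20^{-O(L/\gamma^2)}$, either a suitable $U$ is recorded on the way, or the walk ends with $\beta\le\rho<\epsilon^3$. In the latter case the last $U$ is suitable, by the first statement of Proposition 3.2. ∎

We can now construct $V$. Start from $V=\operatorname{span}(w_0)$. In each round, run Walk$(V)$ independently $(1/\epsilon)^{C/\gamma^2}$ times. For each recorded $U$, take an $\epsilon^8$-net of the pairs $(u,t)$ with $u\in U$, $|u|\le1$ and $|t|\le1/\epsilon$. Estimate each $\Gamma_V(h_{u,t})$ within $\gamma/2$. If some estimate exceeds $2\gamma$, add one such $u$ to $V$ and start a new round. Otherwise return $V$.

The denominator of $\Gamma_V$ is at least $\epsilon$. Therefore $\operatorname{poly}(1/\epsilon)$ samples per estimate make all estimates, including $p$, accurate with probability $1-\epsilon/2$. Assume that they are.

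**Dimension.** Suppose round $i$ enlarges $V_{i-1}$ to $V_i$ because of the soft halfspace $h$. Put $\phi_i=h-h_{V_{i-1}}$. This is a function of $x_{V_i}$ with mean zero given $x_{V_{i-1}}$, so the $\phi_i$ are orthogonal. By (2),
$$|\langle f_0q,\phi_i\rangle|>\gamma(p+\|\phi_i\|^2)\ge2\gamma\sqrt p\,\|\phi_i\|.$$
Since $\|f_0q\|^2\le p$, Bessel's inequality allows at most $1/(4\gamma^2)$ enlargements. We halt if this number would be exceeded, so the dimension, sample and time bounds always hold.

**Correctness.** Suppose that at the start of a round some admissible $f$ has $\Gamma_V(f)>4\gamma$. Then $|t|\le1/\epsilon$. By Lemma 3.3, except with probability $\epsilon^4$, some recorded $U$ has $\Gamma_U(f)\le\gamma$. By (3), the soft halfspace $f_U=h_{w_U,t}$ has $\Gamma_V(f_U)>3\gamma$.

Moving to the nearest net point changes the numerator and denominator of $\Gamma_V$ by $O(\epsilon^4)$, by Fact 2.1. Since $\Gamma_V\le2$ by (2), the ratio changes by $O(\epsilon^3)\le\gamma/2$. Some estimate therefore exceeds $2\gamma$, and the algorithm continues. A union bound over the rounds proves Proposition 3.1. ∎

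### 3.3 Proof of Proposition 3.2

Let $f=h_{w,t}$ have $\Gamma_U(f)>\gamma$, so that $\beta>0$. Put
$$z=\xi\cdot x,\qquad\theta=(w_U\cdot x+t)/\beta,\qquad\nu(\theta)=4\Phi(\theta)\Phi(-\theta).$$
Then $f=\operatorname{sign}(z+\theta)$, and $z$ is independent of $x_U$. Given $x_U$, both $|f-f_U|$ and $(f-f_U)^2$ have mean $\nu(\theta)$.

We need two lemmas. The first locates the values of $\theta$ that matter.

**Lemma 3.4.** *We have $\|f-f_U\|^2\le2\beta e^{-t^2/2}$. Moreover, for all $\lambda\ge0$,*
$$\mathbf E\big[\nu(\theta)\mathbf 1\{|\theta-\beta t|>\lambda\}\big]\le C(1+\beta|t|)\,e^{-\lambda^2/2}\,\|f-f_U\|^2.$$

*Proof.* The usual Gaussian tail bounds give
$$c\,e^{-\theta^2/2}/(1+|\theta|)\le\nu(\theta)\le2e^{-\theta^2/2}.\tag{4}$$
The variable $\theta$ has law $\mathcal N(t/\beta,\beta^{-2}-1)$. Completing the square shows that for any bounded $F$,
$$\mathbf E[e^{-\theta^2/2}F(\theta)]=\beta e^{-t^2/2}\,\mathbf EF(\theta'),\qquad\theta'\sim\mathcal N(\beta t,1-\beta^2).$$
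This gives the first claim. It also bounds the left side of the second claim by $4\beta e^{-t^2/2}e^{-\lambda^2/2}$. Finally, with Jensen's inequality it gives $\|f-f_U\|^2=\mathbf E\nu(\theta)\ge c\beta e^{-t^2/2}/(2+\beta|t|)$. ∎

The second lemma is one-dimensional and is proved in Appendix A.1. Its error term scales with $\mathbf Ea+\nu(\theta)$, which is what makes our final bound multiplicative.

**Lemma 3.5.** *Let $\ell\ge C$, $k=\lceil200\ell^2\rceil$ and $\theta^2\le\ell/10$. For $a:\mathbb R\to[0,1]$ with Hermite coefficients $\hat a_j$, and $z\sim\mathcal N(0,1)$,*
$$|\operatorname{Cov}(a(z),\operatorname{sign}(z+\theta))|\le C\Big(\nu(\theta)\sum_{j=1}^k\hat a_j^2\Big)^{1/2}+\frac C\ell\big(\mathbf Ea+\nu(\theta)\big).$$

By (2) and Lemma 3.4,
$$\epsilon^2\le\gamma p<\mathbf E|f-f_U|=\|f-f_U\|^2\le2\beta e^{-t^2/2}.$$
This proves that $\beta\ge\epsilon^2/2$ and $|t|\le1/\epsilon$.

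**The moments.** Take $\ell=C_1/\gamma$ for a large constant $C_1$, so that $k=O(1/\gamma^2)$. Partition $U$ into cubes of side $\epsilon^7$, aligned so that $f_0$ is constant on each cube up to a null set. The *cells* are the cubes that meet the ball of radius $\epsilon^{-3}$. There are $(1/\epsilon)^{O(1/\gamma^2)}$ cells. Each has diameter at most $\epsilon^6$, and together they have Gaussian mass at least $1-\epsilon^4$.

For a cell $S$ let $\pi_S=\Pr[x_U\in S]$. Let $\mathbf H_j^\perp$ be the projection of $\mathbf H_j$ onto $(U^\perp)^{\otimes j}$; it depends only on $x_{U^\perp}$. For $1\le j\le k$ define
$$A_{S,j}=\pi_S^{-1/2}\,\mathbf E\big[q(x)\mathbf 1\{x_U\in S\}\mathbf H_j^\perp(x)\big],\qquad\Sigma=\frac1p\,\mathbf E\big[q(x)\,x_{U^\perp}x_{U^\perp}^\top\big].$$

**Claim 3.6.** *We have $\sum_{S,j}|A_{S,j}|^2\le p$ and $\operatorname{tr}(\Sigma-4I)_+\le8L$.*

*Proof.* The first bound is Bessel's inequality for $q$. For the second, let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $4$. Let $n$ be its rank, and put $X=|\Pi x|^2-4n$. Then $\mathbf Ee^{X/4}=2^{n/2}e^{-n}\le1$, and $X\le4L+4e^{X/4-L}$ pointwise. Using $\mathbf Eq\le p$, $0\le q\le1$ and $\epsilon\le p$,
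$$\operatorname{tr}(\Sigma-4I)_+\le\mathbf E[qX]/p\le4L+4\epsilon/p\le8L.\qquad∎$$

**The matrix.** Consider the entries of $A_{S,j}$ and $\Sigma$ in the standard basis of $\mathbb R^d$. Replacing $q(x)$ by $\mathbf 1\{y\ne f_0(x)\}$ gives an unbiased estimator of each entry, with second moment at most $3/\epsilon^2$. Set $\eta=(\epsilon/s)^{C_2/\gamma^2}$, where $C_2$ is large compared with $C_1$. By median of means, $(s/\epsilon)^{O(1/\gamma^2)}\log d$ samples estimate all entries within $\eta$ with probability $9/10$. Assume that this happens.

Now find tensors $\tilde A_{S,j}$ and a symmetric matrix $\tilde\Sigma$ that are supported on $U^\perp$, lie entrywise within $\eta$ of the estimates, and satisfy the two bounds of Claim 3.6. This is a convex program, and the true moments are feasible for it. (If the program is infeasible, output $M_U=0$.) View $\tilde A_{S,j}$ as a $d\times d^{j-1}$ matrix, and define
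$$M_U=\frac1p\sum_{S,j}\tilde A_{S,j}\tilde A_{S,j}^\top+\frac1{8L}(\tilde\Sigma-4I)_+.$$
This matrix is positive semidefinite, has range in $U^\perp$, and has trace at most $2$.

Suppose $f$ is admissible. If $E\in(U^\perp)^{\otimes j}$ has entries of magnitude at most $2\eta$, then
$$|\langle E,\xi^{\otimes j}\rangle|=\beta^{-j}|\langle E,w^{\otimes j}\rangle|\le2\eta\,(2\sqrt s/\epsilon^2)^j.$$
Thus entrywise accuracy suffices even though $\xi$ may be dense. By the choice of $\eta$,
$$\sum_{S,j}\langle\tilde A_{S,j}-A_{S,j},\xi^{\otimes j}\rangle^2\le\epsilon^4,\qquad|\xi^\top(\tilde\Sigma-\Sigma)\xi|\le1.\tag{5}$$

**The lower bound.** Put $\Lambda=p+\|f-f_U\|^2$ and $\lambda=\max\{R,\beta|t|\}/2$. Let $G$ be the event $|\theta-\beta t|\le\lambda$. Since $\lambda\ge5/\sqrt\gamma$ and $\beta|t|\le2\lambda$, identity (2) and Lemma 3.4 give
$$|\langle f_0q,f-f_U\rangle|>\gamma\Lambda,\qquad\mathbf E\big[|f-f_U|\mathbf 1_{G^c}\big]\le\gamma\Lambda/4.\tag{6}$$

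*Case 1: $\beta|t|\le R$.* For each cell $S$ that meets $G$, fix a value $\theta_S$ taken by $\theta$ on $S\cap G$. Then $\theta_S^2\le4R^2\le\ell/10$, and $|\theta-\theta_S|\le2\epsilon^4$ on $S$. Let $a_S(z)=\mathbf E[q\mid x_U\in S,\,z]$. Its $j$-th Hermite coefficient is $\pi_S^{-1/2}\langle A_{S,j},\xi^{\otimes j}\rangle$.

On each such cell, replacing $\theta$ by $\theta_S$ changes $f-f_U$ by $O(\epsilon^4)$ in conditional $L^1$ norm. Also, $f_0$ is constant on the cell, and $\gamma\Lambda\ge\epsilon^2$. Summing over these cells, (6) yields
$$\gamma\Lambda/2\le\sum_S\pi_S\,|\operatorname{Cov}(a_S(z),\operatorname{sign}(z+\theta_S))|.$$
We have $\sum_S\pi_S\mathbf Ea_S\le p$ and $\sum_S\pi_S\nu(\theta_S)\le\|f-f_U\|^2+O(\epsilon^4)\le2\Lambda$. Lemma 3.5 and the Cauchy–Schwarz inequality give
$$\gamma\Lambda/2\le C\Big(2\Lambda\sum_{S,j}\langle A_{S,j},\xi^{\otimes j}\rangle^2\Big)^{1/2}+3C\Lambda/\ell.$$
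The last term is at most $\gamma\Lambda/4$ when $C_1$ is large. Hence $\sum_{S,j}\langle A_{S,j},\xi^{\otimes j}\rangle^2=\Omega(\gamma^2p)$. By (5) and $\gamma^2p\ge\epsilon^3$, the same holds for the $\tilde A_{S,j}$. Since $|\tilde A_{S,j}^\top\xi|\ge|\langle\tilde A_{S,j},\xi^{\otimes j}\rangle|$, we conclude that $\xi^\top M_U\xi=\Omega(\gamma^2)$.

*Case 2: $\beta|t|>R$.* On $G$ we have $|\theta|\ge\lambda$. Comparing both $f$ and $f_U$ with $\operatorname{sign}(\theta)$ gives
$$|f-f_U|\le2\cdot\mathbf 1\{|z|\ge\lambda\}+2\Phi(-\lambda)\le2(z^2+1)/\lambda^2.$$
By (6), $\mathbf E[q\,(z^2+1)]\ge\frac38\gamma p\lambda^2$. Since $\gamma\lambda^2\ge25$,
$$\xi^\top\Sigma\xi\ge\tfrac38\gamma\lambda^2-1\ge\tfrac18\gamma\lambda^2+5.$$
By (5), $\xi^\top(\tilde\Sigma-4I)_+\xi\ge\gamma\lambda^2/8$. Therefore $\xi^\top M_U\xi\ge\gamma\beta^2t^2/(256L)$. This proves Proposition 3.2. ∎

## 4 Characterization of Learnable Classes

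### 4.1 Constructing Solvers: Proof of Theorem 1.2

Let $\mathcal Z\subseteq\{-B,\dots,B\}^d$. In the *exact-sum problem* for $\mathcal Z$, we are given tables $c_i:\{-B,\dots,B\}\to\{0,\dots,N\}$ and a target. We must find $z\in\mathcal Z$ with $\sum_ic_i(z_i)$ equal to the target, if one exists.

**Lemma 4.1.** *Suppose the exact-sum problem for $\mathcal Z$ has a randomized $\operatorname{poly}(d,B,N)$-time algorithm. Let $\dim V=m\ge 1$. Then $|w_V-b|$ can be minimized up to an additive $\tau/2$, over the vectors of norm at most $1$ in the cone of $\mathcal Z$, in randomized time $\operatorname{poly}(B)(d/\tau)^{O(m)}$.*

*Proof.* Let $a_i\in\mathbb R^m$ be the coordinates of $(e_i)_V$ in an orthonormal basis of $V$. Fix $n\in\{1,\dots,dB^2\}$, the intended value of $|z|^2$. To coordinate $i$ and value $\zeta$ assign the integer vector
$$\Big(\zeta^2,\ \operatorname{round}\Big(\frac{2d\sqrt m}{\tau}\cdot\frac{\zeta a_i}{\sqrt n}\Big)\Big),$$
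or $(\zeta^2,0)$ if $\zeta^2>n$. Suppose two members of $\mathcal Z$ have the same sum of assigned vectors, with first entry $n$. Then their normalizations have projections onto $V$ within $\tau/2$ of each other.

Shift the assigned vectors to be nonnegative, and pack each into one integer in a mixed radix large enough to prevent carries. The integers have size $B^2(d/\tau)^{O(m)}$. For every $n$ and every target with first entry $n$, find a witness $z$ if there is one. Return the best of $0$ and the vectors $\lambda z/|z|$, over all witnesses $z$ and all $\lambda\in[0,1]$. ∎

*Proof of Theorem 1.2.* By Theorem 1.4 it suffices to give solvers. The sample bound follows because $s$-sparse vectors satisfy $\|w\|_1\le\sqrt s|w|$.

In case (b), the exact-sum problem is solved by dynamic programming over the coordinate, the partial sum and the number of nonzero entries. In case (c), it has randomized pseudopolynomial algorithms: see [BP87] for spanning trees and [MVV87] for perfect matchings. Lemma 4.1 gives solvers in both cases.

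In case (a), let $\mathcal Z$ be the $s$-sparse integer vectors with $B=\lceil4\sqrt d/\tau\rceil$. Rounding $w^*$ toward zero to multiples of $1/B$ keeps it sparse and moves it by at most $\tau/4$. Lemma 4.1 then achieves $\tau^2+\tau/4+\tau/2\le\tau$. In case (d), the task of the solver is a convex program.

Finally, let $K$ be permutation invariant. We first build a set $\mathcal P$ of size $(d/\tau)^{O(1/\tau^2)}$ such that every vector in the unit ball is within $\tau/8$ of a permutation of a member of $\mathcal P$. We use Birgé's geometric bucketing [Bir87].

Treating positive and negative entries separately, consider a nonnegative nonincreasing $w$ with $|w|\le1$. Put $\alpha=c\tau^2$. Round each entry down to a power of $1+\alpha$, and set entries below $\alpha/\sqrt d$ to zero. For each positive level, round the number of entries at or above it down to $0$ or to a number $\lceil(1+\alpha)^j\rceil$. The resulting vector $w'$ satisfies $0\le w'\le w$, so
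$$|w-w'|^2\le|w|^2-|w'|^2=O(\alpha).$$
It is described by a monotone map between two sets of size $O(\log(d/\alpha)/\alpha)$. There are $(d/\tau)^{O(1/\tau^2)}$ such maps.

Replace each member of $\mathcal P$ by a nearest point of $\{w\in K:|w|\le1\}$. Some resulting point has a permutation within $\tau/4$ of $w^*$. For each point, minimize $|w_V-b|$ over its permutations up to an additive $\tau/2$. After rounding and packing as in Lemma 4.1, this is an exact-sum problem for perfect matchings between entries and positions. We obtain a solver with running time $(d/\tau)^{O(m+1/\tau^2)}$. Apply Theorem 1.4 with both accuracy parameters equal to $\epsilon/2$. ∎

The set $\mathcal P$ depends only on $d$ and $\epsilon$, so its nearest points can be stored in advance. Hence *every* closed permutation-invariant cone has a nonuniform polynomial-time proper agnostic learner at each fixed accuracy.

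### 4.2 Proof of Theorem 1.5

Theorem 1.4 shows that statement 2 implies statement 1. For the converse, we construct labels that force the learner to solve the equations.

Let $(V,b)$ be an input to the solver, and let $w^*$ be as in Definition 1.3. If $|b|\le\tau$, return $0$. Otherwise put $\hat b=b/|b|$, $W=V\cap\hat b^\perp$ and $N=4/\tau^2$. For $w\ne0$ define
$$\varsigma(w)=\sqrt{|w|^2+N|w_W|^2},\qquad Q(w)=\hat b\cdot w/\varsigma(w).$$
Since $\hat b\cdot w^*\ge|b|-\tau^2$ and $|w^*_W|\le\tau^2$,
$$Q(w^*)\ge\frac{|b|-\tau^2}{\sqrt{1+4\tau^2}}\ge|b|-3\tau^2.$$

Let $F(x)$ be $\hat b\cdot x$ times the density of $\mathcal N(0,I+N\Pi_W)$ relative to $\mathcal N(0,I)$. Then $\mathbf EF=0$, and Gaussian integration by parts gives
$$\mathbf E[F(x)\operatorname{sign}(w\cdot x+t)]=2\varphi\big(t/\varsigma(w)\big)\,Q(w).\tag{7}$$
The variable $F(x)$ is integrable, and its law depends only on $\dim W$ and $\tau$. So for some $T=T(m,\tau)$, its truncation $F_T$ to $[-T,T]$ satisfies $\mathbf E|F-F_T|\le\tau/100$.

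Generate examples with $\mathbf E[y\mid x]=F_T(x)/T$, and run the learner with $\epsilon=\tau/(100T)$. With probability $9/10$, its output $h=\operatorname{sign}(w\cdot x+t)$ satisfies
$$\mathbf E[Fh]\ge2\varphi(0)Q(w^*)-\tau/25>0.$$
Thus $w\ne0$, and (7) gives $Q(w)\ge|b|-\tau/2$.

Return $w'=\lambda w$, where $\lambda=(|b|-\tau/2)/(\hat b\cdot w)$. Since $0<\lambda\le1/\varsigma(w)$, we have $w'\in K$, $|w'|\le1$ and $|w'_W|\le N^{-1/2}=\tau/2$. Also $\hat b\cdot w'=|b|-\tau/2$. Therefore $|w'_V-b|\le\tau$. If $w=0$ or $Q(w)<|b|-\tau/2$, return $0$ instead. ∎

**Remark 4.2.** Some natural classes fail the criterion. Suppose a graph on the features lists the pairs that may not be used together, and let $K$ contain the vectors supported on independent sets. Over unit vectors in $K$, the maximum of $\sum_iw_i/\sqrt d$ is $\sqrt{\alpha/d}$, where $\alpha$ is the independence number. Approximating $\alpha/d$ within a small constant is NP-hard [ALMSS98]. So for some fixed $\epsilon$, no polynomial-time proper agnostic learner handles all graphs unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

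## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 3.5

We smooth the sign function as in [DKN10], and add a Gaussian window to control the variance at large thresholds. Write $\operatorname{sinc}u=(\sin u)/u$. Let $J$ be the probability density proportional to $\operatorname{sinc}^4(\ell u)e^{-\ell u^2}$. Its normalizing factor is $\Theta(\ell)$. Define
$$\sigma=\operatorname{sign}*J,\qquad\psi(u)=C_3\big(\operatorname{sinc}^2(\ell u)+\operatorname{sinc}^2(\ell u+\pi/2)\big)e^{-\ell u^2}.$$
The sum of the two squares is $\Theta((1+\ell|u|)^{-2})$. For a large constant $C_3$ we therefore have
$$|\operatorname{sign}(u)-\sigma(u)|=2\int_{|u|}^\infty J\le C(1+\ell|u|)^{-3}e^{-\ell u^2}\le\psi(u).$$
Below, $\operatorname{sign}$, $\sigma$, $\psi$ and $J$ are evaluated at $z+\theta$ and regarded as functions of $z$. Since $a\ge0$,
$$\begin{aligned}|\operatorname{Cov}(a,\operatorname{sign})|&\le|\operatorname{Cov}(a,\sigma)|+\mathbf E[a\psi]+\mathbf Ea\,\mathbf E\psi\\&\le|\operatorname{Cov}(a,\sigma)|+|\operatorname{Cov}(a,\psi)|+2\,\mathbf Ea\,\mathbf E\psi.\end{aligned}\tag{8}$$

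**Means and variances.** We have $\varphi(u-\theta)\le\varphi(\theta)e^{u\theta}$ and $u\theta-\ell u^2\le\theta^2/(4\ell)\le1$. Hence $\mathbf E\psi=O(\varphi(\theta)/\ell)$. This is $O(1/\ell)$, and by (4) it is also $O(\nu(\theta))$. Since $\psi$ is bounded, $\mathbf E\psi^2=O(\nu(\theta))$. Consequently $\operatorname{Var}\sigma\le2\nu(\theta)+2\mathbf E\psi^2=O(\nu(\theta))$.

**High degrees.** We have $\operatorname{sinc}u=\mathbf Ee^{iWu}$ for $W$ uniform on $[-1,1]$, and $e^{-\ell u^2}=\mathbf Ee^{iYu}$ for $Y\sim\mathcal N(0,2\ell)$. So, up to factors $O(1)$ and $O(\ell)$ respectively, $\psi$ and $J$ are averages of functions $e^{i(\omega z+\chi)}$ with real $\chi$. In these averages $|\omega|\le5\ell$, except with probability at most $2e^{-\ell/4}$.

The squared moduli of the Hermite coefficients of $e^{i\omega z}$ are the Poisson probabilities with mean $\omega^2$. For $|\omega|\le5\ell$, those of degree at least $k$ sum to at most $e^{25\ell^2}2^{-k}\le e^{-\ell^2}$. Thus the parts of $\psi$ and of $\sigma'=2J$ of degree at least $k$ have norm $O(\ell e^{-\ell/4})$. Since $H_j'=\sqrt jH_{j-1}$, the same bound holds for the part of $\sigma$ of degree above $k$. By (4) and $\theta^2\le\ell/10$, this bound is $O(\nu(\theta)/\ell)$.

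**Conclusion.** For $F\in\{\sigma,\psi\}$, split $\operatorname{Cov}(a,F)=\sum_{j\ge1}\hat a_j\hat F_j$ at degree $k$. The Cauchy–Schwarz inequality and $\|a\|\le1$ give
$$|\operatorname{Cov}(a,F)|\le C\Big(\nu(\theta)\sum_{j=1}^k\hat a_j^2\Big)^{1/2}+C\nu(\theta)/\ell.$$
Substituting into (8) proves the lemma. ∎

### A.2 The Dimension Lower Bound in Theorem 1.6

We may assume that $\gamma$ is small. Let $2\le n\le d$, and take $y=\operatorname{sign}(x_1^2+\dots+x_n^2-n)$. If $\dim V<n$, some unit vector $w$ supported on the first $n$ coordinates is orthogonal to $V$. Put $z=w\cdot x$ and $f=\operatorname{sign}(z-1)$. Then $f_V$ is constant.

The function $a(z)=\mathbf E[y\mid z]$ is even and nondecreasing in $|z|$. Moreover,
$$a(2)-a(1)=2\Pr[n-4\le\chi^2_{n-1}<n-1]=\Omega(n^{-1/2}).$$
Therefore
$$\begin{aligned}2|\operatorname{err}(f)-\operatorname{err}(f_V)|&=\operatorname{Cov}(a(z),\mathbf 1\{|z|\ge1\})\\&\ge\Pr[|z|<1]\,\Pr[|z|\ge2]\,(a(2)-a(1))=\Omega(n^{-1/2}).\end{aligned}$$
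For $n=\lfloor c/\gamma^2\rfloor$ with $c$ small, this exceeds $4\gamma\ge2(\gamma\operatorname{err}(f)+\epsilon)$. Every subspace satisfying the conclusion of Theorem 1.6 thus has dimension at least $n$. ∎
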